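# MAPP's Path Conditions on Random Grid Instances: a Sharp Density Limit, Strictly Below Percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAPP algorithm of Wang and Botea marks a set of units as provably solvable before any unit moves. Each such unit needs an initial blank and a path equipped with alternate paths, and the crossings of other units' targets must create no cycle. We ask how far this completeness range can be extended if the initial blank condition is removed and all paths and priorities are chosen optimally.

We answer this for uniformly random instances on large obstacle-free four-connected grids, where the two remaining conditions have a sharp critical density $\rho_*>0$. Below it, a polynomial-time algorithm meets them for all units except a number that is bounded in probability. Above it, with high probability, every choice of paths and priorities leaves out a constant fraction of the units.

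Our main result is that $\rho_*$ is strictly smaller than $1-p_c$, where $p_c$ is the site percolation threshold of the square lattice. The conditions therefore fail while the target-free nodes still contain a biconnected region spanning the map. The proof gives no numerical value for the gap.

## 1. Introduction

Multi-agent path planning asks for collision-free moves that take many units to their targets. MAPP (Wang & Botea, 2011) decomposes the problem and still offers a guarantee, based on three conditions:

- *Alternate connectivity* provides detours along which a blank can be brought in front of a unit.
- *Initial blank* allows the first step.
- *Target isolation* keeps solved units out of the way. In the extension TI MAPP, a unit may cross foreign targets, provided that the resulting precedence relation has no cycles.

Wang and Botea point to two ways of covering more units. One is a systematic search for cycle-free paths, in place of their greedy choice. The other is to relax the initial blank condition. In this work we grant both improvements in full and determine what remains.

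Consider an obstacle-free grid on which the units occupy a fraction $\rho$ of the nodes, with random starts and targets. The natural guess for the limiting density is $1-p_c$, numerically about $0.407$. Above this value, the targets cut the map into small pieces. Below it, the other nodes contain a biconnected region that passes close to every location. A unit that starts in this region and has its target next to it can be given the lowest priority. Its target then becomes available to all other units, and the region grows.

We show that the guess is wrong, because this growth can stall. There is a constant $\rho_*$ such that:

1. $0<\rho_*<1-p_c$ (Proposition 8 and Theorem 14).
2. For fixed $\rho>\rho_*$, with high probability, every set of units meeting the two remaining conditions omits a constant fraction of all units (Theorem 16).
3. For fixed $\rho<\rho_*$ and fixed $j\ge1$, a polynomial-time algorithm finds such a set omitting fewer than $j$ units, with probability at least $1-\rho^j-o(1)$ (Theorem 17).

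Since $p_c\ge0.556$ (van den Berg & Ermakov, 1996), it follows that $\rho_*<0.444$.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the conditions. Section 5 defines $\rho_*$ through a local growth process, and Section 6 proves the strict inequality. Section 7 transfers the results to random instances, and Section 8 concludes.

## 2. Related Work

On a large square grid with at least two blanks, every instance is solvable (Kornhauser, Miller, & Spirakis, 1984). Our limit thus concerns a kind of guarantee, rather than feasibility. Related guarantees arise in prioritized planning, where paths avoid the endpoints of other units (Čáp, Novák, Kleiner, & Selecký, 2015). Guo and Yu (2024) design large sets of mutually non-blocking endpoints, whereas our endpoints are random. Bousquet, El Sabeh, Mouawad, and Nishimura (2026) study the worst-case complexity of moving each unit only once. Ren, Ewing, Kumar, Koenig, and Ayanian (2025) raise phase transitions in multi-agent pathfinding as a research challenge. We know of no earlier threshold for conditions that include alternate connectivity.

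Several of our ideas come from probability. Lemma 15 adapts a device from epidemic models (Sellke, 1983). Lattices with random long-range dependencies have been studied in physics (Bashan, Berezin, Buldyrev, & Havlin, 2013). Lemma 9 is a version of the counting argument behind the five-arm exponent of planar percolation (Kesten, Sidoravicius, & Zhang, 1998).

The closest result in spirit to Theorem 14 is by Kiss, Manolescu, and Sidoravicius (2015). They use six-arm estimates to show that opening a small fraction of the nodes does not restore percolation after a barely supercritical infinite cluster is deleted. Our process is different, since it grows a biconnected set from its boundary.

## 3. Problem Statement

The map is a square four-connected grid with node set $V$, where $|V|=m$. The set $U$ contains $n=\lfloor\rho m\rfloor$ units, for a fixed $0<\rho<1$. The starts $s_u$ are distinct and uniformly random. So are the targets $t_u$, independently of the starts.

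Equivalently, we draw a uniform $n$-set $T$ of targets and an independent uniform permutation $\sigma$ of $V$. The unit with target $x$ starts at $\sigma(x)$. *With high probability* means with probability tending to 1 as $m\to\infty$.

Distances use the maximum norm $\|\cdot\|$, whose balls we call *squares*. A set of nodes is *biconnected* if it induces a 2-connected graph. A *block* of a set $F$ is a maximal biconnected subset of $F$. We use three elementary facts:

- Biconnected sets that share two nodes have a biconnected union.
- A path in $F$ between two distinct nodes of a block lies in that block.
- In a biconnected set, a node outside a subset of size at least two has two paths to that subset that share only their first node.

In site percolation on $\mathbb Z^2$, each node is independently *open* with probability $p$, and *closed* otherwise. We need the following classical results. For the first two, see Russo (1981) and Kesten (1982). The third is due to van den Berg and Kesten (1985).

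- **(P1)** At $p=p_c$ there is $c_0>0$ such that, for all $R\ge1$, an open path crosses the annulus $\{R<\|x\|\le2R\}$ from its inner layer to its outer layer with probability at most $1-c_0$.
- **(P2)** For fixed $p>p_c$, the annulus $\{4r\le\|x\|\le5r\}$ contains an open cycle around the origin with probability $1-e^{-\Omega(r)}$.
- **(P3)** The probability of $t$ disjoint open crossings is at most the $t$-th power of the probability of one.

## 4. Certifiable Sets of Units

**Definition 1.** A *route* for $u$ consists of a simple path $\pi(u)=(l_0,\dots,l_h)$ from $s_u$ to $t_u$ and, for each $0<i<h-1$, an *alternate path* from $l_{i-1}$ to $l_{i+1}$ that avoids $l_i$ and $t_u$. The route is *within* $F$ if all its nodes other than $t_u$ belong to $F$.

The requirement that alternate paths avoid $t_u$ comes from condition 3(b) of Wang and Botea's Definition 1. Their TI extension relaxes that condition for foreign targets. We use this requirement in Lemma 3.

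**Definition 2.** A set $A\subseteq U$ is *certifiable* if routes can be chosen for its units so that the following relation on $A$ has no cycles: $u\prec v$ iff $u\ne v$ and $t_v$ lies on the route of $u$. Units outside $A$ are ignored.

The units that Basic MAPP or TI MAPP marks as provably solvable form a certifiable set. The buffer zone extension concerns single-width tunnels of the map, and our map has none. We omit the initial blank condition, which by itself excludes a constant fraction of the units at every fixed density.

**Lemma 3.** *Let $t_u\notin F$. If $u$ has a route within $F$ with $h\ge3$, then $l_0,\dots,l_{h-1}$ lie in one block of $F$. Conversely, if a block of $F$ contains $s_u$ and a neighbour of $t_u$, then $u$ has a route within $F$.*

*Proof.* The $i$-th alternate path forms a cycle with $l_i$. Consecutive cycles share two nodes, so their union is biconnected. Conversely, a simple path inside a block has all the required alternate paths in that block. □

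A set is certifiable iff its units can be listed, lowest priority first, so that each has a route avoiding the targets of the units listed later. Algorithm 1 builds such a list.

**Algorithm 1** Releasing targets.

1. $F\leftarrow V\setminus T$
2. **while** some $u$ with $t_u\notin F$ has a route within $F$ **do**
3. &emsp;*release* $u$ by adding $t_u$ to $F$

**Proposition 4.** *Algorithm 1 runs in polynomial time. The released set is certifiable and does not depend on the choices in line 2. It equals $U$ whenever $U$ is certifiable.*

*Proof.* Routes with $h\le2$ are found by inspection, and the others by Lemma 3. The order of release is a list of the required kind. Enlarging $F$ destroys no route. Hence, if a completed run missed a unit of some valid release sequence, the first such unit could still be released, a contradiction. □

### 4.1 Example

Let row 0 belong to a block that lies on and below it. Let all nearby nodes above row 0 be targets of units that start in this block.

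The unit with target $(0,1)$ can be released. The unit with target $(0,2)$ now has a path, but it has no route, as no alternate path reaches $(0,1)$. Once $(1,1)$ is also added to $F$, both $(0,1)$ and $(1,1)$ join the block, and $(0,2)$ can follow. Thus the block grows only through targets that touch it.

## 5. The Critical Density

We model this growth in a window $\Lambda=[-L,L]^2\cap\mathbb Z^2$. The outside $O=\mathbb Z^2\setminus\Lambda$ is always open. A *configuration* is a set $\omega\supseteq O$ of open nodes, and $B(\omega)$ is its block containing $O$.

**Definition 5.** A set $X$ of closed nodes is *legal* if it has an ordering $x_1,\dots,x_j$ in which each $x_i$ has a neighbour in $B(\omega\cup\{x_1,\dots,x_{i-1}\})$.

Since $B$ is increasing, unions of legal sets are legal.

Let each node of $\Lambda$ be closed with probability $\rho$ and *ready* with probability $q$, all independently. Closed nodes represent targets. A ready target represents one whose unit starts in the growing block. Let $B^*=B(\omega\cup X)$, where $X$ is the largest legal set of ready nodes, and put
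$$f_L(\rho,q)=\Pr[0\in B^*].$$

**Definition 6.** The *critical density* is
$$\rho_*=\inf\{\rho: f_L(\rho,q)<q\text{ for some }L\ge1\text{ and }0<q<1\}.$$

Opening a node, or making it ready, can only enlarge $B^*$. In particular, $f_L$ is non-increasing in $\rho$.

A node is *hard* if it is closed and not ready. A *cell* is a 4-cycle of the grid, and it is *clean* if it has no hard corner. Two clean cells are *linked* if they are joined by a chain of clean cells in which consecutive cells share a side.

**Lemma 7.** *Let $B$ be a block of $F$ such that every neighbour of $B$ is hard or belongs to $F$. If a clean cell has a side in $B$, then $B$ contains that cell and all cells linked to it.*

*Proof.* The corners of the cell are in $B$ or next to it, so they belong to $F$. The cell shares two nodes with $B$ and therefore lies in $B$. Repeat this along the chain. □

**Proposition 8.** $\rho_*>0$.

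*Proof.* Let $z=\rho(1-q)$, and fix a cell at the origin. If $0\notin B^*$, then by Lemma 7 this cell is unclean or is surrounded by a circuit of unclean cells, with consecutive cells sharing a corner.

There are at most $\ell8^\ell$ candidates with $\ell$ cells, counting the cell itself as $\ell=1$. Each contains $\lceil\ell/4\rceil$ pairwise disjoint cells. Hence, for small $z$,
$$1-f_L(\rho,q)\le\sum_{\ell\ge1}\ell\,8^\ell(4z)^{\lceil\ell/4\rceil}\le Cz,$$
with an absolute constant $C$. For small $\rho$ this gives $f_L(\rho,q)\ge q$ for all $L$ and $q$. □

## 6. Separating the Critical Density from Percolation

In this section, nodes of $\Lambda$ are open with probability exactly $p_c$, and $L\to\infty$. We will show that there are very few minimal ways for the block to reach a given node. For small $q$, it is then unlikely that one of them consists of ready nodes.

An event is *negligible* if its probability is $O(L^{-K})$ for every fixed $K$. Its complement is *typical*. Changing $k$ nodes changes the probability of a configuration by a factor of at most $\kappa^k$, for a constant $\kappa$. This has two consequences for fixed $k$:

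- **Stability.** The configurations within $k$ changes of a negligible event form a negligible event.
- **Switching.** Suppose that each member of an event $\mathcal A$ is assigned at least $a$ configurations, each differing from it in $k$ nodes, and that no configuration is assigned to more than $b$ members. Then $\Pr[\mathcal A]\le\kappa^kb/a$.

Implicit constants may depend on the fixed parameters $k,j,J,\varepsilon$.

### 6.1 Forks

Let $S$ be a square with centre in $\Lambda$ and integer radius $2\le R\le L$. Let $S^+$ be the concentric square of radius $2R$, and call its outer layer the *rim*. Let $H$ be the graph induced by $\omega\cap S^+$.

An open node $y\in S$ is a *fork* of $S$ if it has neighbours $a$ and $b$ in different components of $H-y$ such that, in $H-y$:

- $a$ has a path to the rim; and
- $b$ has two paths to the rim that share only $b$.

**Lemma 9.** *Typically, every such square has at most $9\log^2L$ forks.*

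*Proof.* Let $t$ be the number of components of $\omega\cap(S^+\setminus S)$ that cross this annulus. At most four of them meet $O$, since $O$ is a union of four half-planes and each meets the annulus in a connected set. By (P1), (P3) and a union bound, typically $t\le\log^2L$ for all $S$. We show that $S$ has at most $9t$ forks.

Place one marker in each crossing component. Take a minimal forest in $H$ that connects all pairs of markers connected in $H$. It has at most $t$ branch nodes. The markers and branch nodes divide it into at most $2t$ segments. A path from a neighbour of $S$ or from $S$ to the rim ends in a crossing component. Every fork therefore separates two markers, and so it lies on the forest.

Suppose that five forks $y_1,\dots,y_5$ lie in this order in the interior of a segment. The markers of that tree form a left class and a right class. Each class stays connected when a $y_i$ is removed, so each $y_i$ separates the two classes in $H$.

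Consider the node $b$ of the fork $y_3$. Its two paths end in crossing components of the same class, say the class on the side of $y_1$. Both $y_1$ and $y_2$ separate that class from $y_3$. Hence both paths contain $y_1$ and $y_2$, although they share only $b$. This contradiction leaves at most $4\cdot2t+t$ forks. □

### 6.2 Contacts

A *pocket* is a component of $\omega\setminus B(\omega)$. It has at most one neighbour in $B(\omega)$, called its *root*. A *contact* of a pocket is a closed node adjacent to both the pocket and $B(\omega)$.

**Lemma 10.** *For each fixed $\varepsilon>0$, typically every pocket has at most $L^\varepsilon$ contacts.*

*Proof.* Fix $k\ge2$. By stability, we may restrict attention to those $\omega$ for which Lemma 9 holds after any $k$ changes. Suppose that a pocket $K$ has a set $Y_0$ of more than $L^\varepsilon$ contacts.

We first find a scale at which the contacts are spread out. Put $s=L^{\varepsilon/4}$ and $d_i=Ls^{-i}$. If some square of radius $d_{i+1}$ contains more than $|Y_i|/(2k)$ nodes of $Y_i$, let $Y_{i+1}$ consist of those nodes. Otherwise, stop. Throughout,
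$$L^\varepsilon(2k)^{-i}\le|Y_i|\le(2d_i+1)^2.$$
For large $L$, we therefore stop at some $i<\lceil4/\varepsilon\rceil$, with $|Y_i|=\Omega(L^\varepsilon)$ and $d_i=\Omega(L^{\varepsilon/2})$. Put $R=\lfloor d_{i+1}/4\rfloor\ge2$.

Choose $y_1,\dots,y_k\in Y_i$ at distance more than $4R$ from each other and from the root of $K$, if there is one. Each successive choice has at least $|Y_i|/2$ options. Opening these nodes gives $\Omega(L^{\varepsilon k})$ different configurations $\omega'$.

In $\omega'$, each $y_h$ is a fork of every square $S$ of radius $R$ that contains it. To see this, note that $S^+$ contains neither the root nor another opened node. The neighbours $a\in K$ and $b\in B(\omega)$ of $y_h$ thus lie in different components of $H-y_h$. The node $a$ reaches the rim, because $K$ extends to the other chosen contacts. The node $b$ has two paths to the rim, because $B(\omega)$ is biconnected and unbounded.

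Given $\omega'$, we can recover $\omega$ by specifying $i$, then $y_1$, and then the other opened nodes. These are forks of $O(s^2)$ squares that cover the part of $\Lambda$ within distance $2d_i$ of $y_1$. There are $O(L^2(s^2\log^2L)^k)$ possibilities in total.

By switching, the event has probability $O(L^{2-\varepsilon k/2}\log^{2k}L)$. Since $k$ is arbitrary, it is negligible. □

### 6.3 Hinges

An open node $x\in\Lambda$ is a *hinge* of $v$ in $\omega$ if $v\in B(\omega)\setminus B(\omega-x)$ and $x$ has a neighbour in $B(\omega-x)$. In other words, opening $x$ would be a legal step that brings $v$ into the block.

**Lemma 11.** *For each fixed $\varepsilon>0$, typically every node has at most $L^\varepsilon$ hinges.*

*Proof.* Fix $k$. By Lemma 10 and stability, we may assume that after at most $k$ changes every pocket has at most $L^{\varepsilon/2}$ contacts.

Suppose that $v$ has more than $L^\varepsilon$ hinges. Fix open paths $\Gamma_1,\Gamma_2$ from $v$ to $O$ that share only $v$. Every hinge lies on one of them. We may thus assume that $\Gamma_1-v$ contains hinges $z_1,\dots,z_N$, listed from $O$ towards $v$, with $N=\Omega(L^\varepsilon)$.

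Let $B_i=B(\omega-z_i)$, and let $K_i$ be the pocket of $v$ in $\omega-z_i$. The path $\Gamma_2$ leaves $K_i$ at its root $r_i$. In $\omega$, the only open neighbours of $K_i$ are $r_i$ and $z_i$. The part of $\Gamma_1$ from $v$ to just before $z_i$ lies in $K_i$. In particular, $z_l\in K_i$ for $l>i$, and $B_i$ avoids all $z_l$ with $l\ge i$.

Choose indices $i_1<\dots<i_k$ that are multiples of 9, and put
$$\omega_h=\omega\setminus\{z_{i_h},\dots,z_{i_k}\}.$$
There are $\Omega(L^{\varepsilon k})$ choices for $\omega_1$. Write $i=i_h$. Then $B(\omega_h)=B_i$, and the pocket of $v$ in $\omega_h$ still has root $r_i$. We claim that $z_i$ is a contact of some pocket of $\omega_h$ with root $r_i$.

For $h=k$, the pocket $K_i$ has this property. For $h<k$, one of $z_{i+1},\dots,z_{i+9}$, say $z_l$, is adjacent to neither $r_i$ nor $z_i$. Its neighbour $b\in B_l$ therefore lies in $K_i$. Take two paths in $B_l$ from $b$ to $O$ that share only $b$. One leaves $K_i$ at $r_i$ and the other at $z_i$. Both avoid $z_{i_{h+1}},\dots,z_{i_k}$, since $l\le i_{h+1}$. Their initial parts thus lie in one pocket of $\omega_h$, adjacent to both $r_i$ and $z_i$. As $z_i$ is also adjacent to $B_i$, the claim follows.

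Given $v$ and $\omega_h$, we know $r_i$, and at most four pockets have that root. This leaves at most $4L^{\varepsilon/2}$ candidates for $z_{i_h}$. Hence each $\omega_1$ arises from $O(L^{2+\varepsilon k/2})$ configurations $\omega$. Switching gives probability $O(L^{2-\varepsilon k/2})$, and $k$ is arbitrary. □

### 6.4 Witnesses

For $v\in B^*$, let $M(v)$ be the smallest size of a legal set $X$ of ready nodes with $v\in B(\omega\cup X)$. We call such a smallest set a *witness* for $v$. For other nodes, put $M(v)=\infty$.

**Lemma 12.** *For fixed $j\ge0$ and $\varepsilon>0$, uniformly in $v\in\Lambda$ and $q$,*
$$\Pr[M(v)=j]\le O\big((qL^\varepsilon)^j\big)\,\Pr[v\in B(\omega)]+\text{a negligible term}.$$

*Proof.* The case $j=0$ is immediate. For $j\ge1$, restrict attention to those $\omega$ for which Lemma 11 holds after at most $j$ changes.

A witness is inclusion-minimal among the legal sets that bring $v$ into the block. We count the pairs $(\omega,X)$ with $|X|=j$ that have this minimality property, which does not involve readiness.

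Let $x_1,\dots,x_j$ be a legal ordering, and put $\omega_l=\omega\cup\{x_1,\dots,x_l\}$. For $l<j$, let $b_l\in B(\omega_l)$ be a neighbour of $x_{l+1}$. Let $b_j=v$.

Each $x_i$ is a hinge of $b_l$ in $\omega_l$ for some $l\ge i$. Indeed, if $b_l\in B(\omega_l-x_i)$ for all $l\ge i$, then $X-x_i$ is legal and brings $v$ into the block, contrary to minimality. So $b_l\notin B(\omega_l-x_i)$ for some $l\ge i$. Moreover, $x_i$ has the neighbour $b_{i-1}\in B(\omega_{i-1})\subseteq B(\omega_l-x_i)$.

Starting from $\omega_j$, we can therefore recover $x_j,b_{j-1},x_{j-1},\dots,x_1$ in turn. There are at most $jL^\varepsilon$ options for each $x_i$ and four for each $b_i$. So each $\omega_j$ arises from at most $(4jL^\varepsilon)^j$ pairs, and it satisfies $v\in B(\omega_j)$.

Finally, $\Pr[\omega]\le\kappa^j\Pr[\omega_j]$, and $X$ is ready with probability $q^j$. Summing over the pairs proves the bound. □

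Lemma 12 applies only to witnesses of bounded size. The next lemma shows that these suffice.

**Lemma 13.** *Let $J\ge1$. If some node has $J\le M<\infty$, then some node has $J\le M\le11J$.*

*Proof.* Add the nodes of the largest ready legal set in a legal order. Consider the first step at which the block acquires a node $v$ with $M(v)\ge J$, and let $B'$ be the block before this step. All nodes of $B'$ have $M<J$. Every node added so far, including the last, is adjacent to $B'$. It thus belongs to a ready legal set of size at most $J$.

Take a shortest currently open path through $v$ that has distinct ends $e_1,e_2\in B'$ and its interior outside $B'$. Let $x\ne v$ be an added node in the interior, say between $e_1$ and $v$. It has a neighbour $b\in B'$. If $b\ne e_2$, we can replace the part before $x$ by $b$, so minimality makes $x$ adjacent to $e_1$. Thus $x$ is adjacent to one of the two ends. Counting $v$, the interior contains at most nine added nodes.

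Take the union of the ready legal sets for these nodes and the witnesses for $e_1$ and $e_2$. It is legal, has size at most $11J$, and brings the whole path into the block. □

**Theorem 14.** $\rho_*<1-p_c$.

*Proof.* Applying (P1) to disjoint annuli gives $\alpha>0$ with $\Pr[0\in B(\omega)]=O(L^{-\alpha})$. Choose
$$q=L^{-\alpha/2},\qquad \varepsilon=\alpha/4,\qquad J=\lceil 4+8/\alpha\rceil.$$
If $0\in B^*$, then by Lemma 13 either $M(0)<J$ or some $v\in\Lambda$ has $J\le M(v)\le11J$. Lemma 12 gives
$$f_L(1-p_c,q)=O(L^{-\alpha})+O(L^{2-\alpha J/4})=O(L^{-\alpha}).$$
For large $L$ this is smaller than $q$. Fix such an $L$ and its $q$. Since $f_L(\rho,q)$ is a polynomial in $\rho$, the inequality $f_L(\rho,q)<q$ also holds for some $\rho<1-p_c$. □

## 7. The Completeness Range on Random Instances

In an instance, a target becomes ready when the block reaches the corresponding start. The following lemma shows that nodes effectively become ready in a uniformly random order.

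**Lemma 15.** *Let $\Phi$ be an increasing map on the subsets of $V$, which may depend on $T$ but not on $\sigma$. There is a uniformly random ordering $x_1,\dots,x_m$ of $V$, independent of $T$, with the following properties. Put $X_i=\{x_1,\dots,x_i\}$ and $I=\min\{i:|\Phi(X_i)|\le i\}$. Then $\sigma(x_i)\in\Phi(X_{i-1})$ for $i\le I$, and $\Phi(X_I)=\sigma(X_I)$.*

*Proof.* Condition on $T$. As long as possible, take the first node $y$ of $\Phi(X_i)\setminus\sigma(X_i)$ in a fixed order, and reveal $x_{i+1}=\sigma^{-1}(y)$. This node is uniform outside $X_i$. The inclusion $\sigma(X_i)\subseteq\Phi(X_i)$ is maintained, so the procedure stops exactly at $I$, with equality. Complete the ordering by revealing the remaining preimages. □

### 7.1 Above the Critical Density

**Theorem 16.** *For every fixed $\rho_*<\rho<1$ there is $\gamma>0$ such that, with high probability, every certifiable set omits more than $\gamma n$ units.*

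*Proof.* Fix $L$ and $q$ with $3\eta:=q-f_L(\rho,q)>0$. Call a block *large* if it has at least $|\Lambda|+2$ nodes.

For $D,E\subseteq V$, start from $(V\setminus T)\cup D$ and repeatedly add any node of $E$ that is adjacent to a large block of the current set. Let $\Phi_D(E)$ be the union of the large blocks of the final set. Let $I_D$ be the index that Lemma 15 gives for $\Phi_D$.

*A large certifiable set forces $I_D=m$ for a small $D$.* Let $A$ be certifiable and omit at most $\gamma n$ units. Let $D$ consist of the targets of the omitted units and of the units with $\|s_u-t_u\|\le|\Lambda|+1$. The expected number of the latter is $O(1)$, so with high probability $|D|\le2\gamma m$.

Let $F$ be the final set for $E=X_{I_D}$. We show by induction along the list of $A$ that $F$ contains every target. Suppose that $t_u\notin D$ and that all earlier targets are in $F$. The route of $u$ is then within $F\setminus\{t_u\}$. By Lemma 3, a large block of $F$ contains $s_u$ and a neighbour of $t_u$. Thus $s_u\in\Phi_D(E)=\sigma(E)$, which means that $t_u\in E$. Since $F$ is final, $t_u\in F$. Hence $F=V$ and $I_D=m$.

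*For each fixed small $D$, this is exponentially unlikely.* The event $I_D=m$ implies $|\Phi_D(E)|>|E|$ for the uniformly random set $E=X_{\lfloor qm\rfloor}$.

In each window $v+\Lambda\subseteq V$, run the process of Section 5, with the nodes of $T$ closed and those of $E$ ready. Let $N$ count the windows in which the process reaches the centre $v$.

A large block has at least two nodes outside any window, so its union with the outside of the window is biconnected. By induction, the nodes added inside a window that avoids $D$ form a legal set there. Therefore
$$|\Phi_D(E)|\le N+|\Lambda||D|+O(L\sqrt m).$$

Suppose first that $T$ and $E$ are sampled node by node, with probabilities $\rho$ and $q$. Then $\mathbb E N\le(q-3\eta)m$, and one node changes $N$ by at most $|\Lambda|$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr[N\ge(q-2\eta)m]\le\exp(-2\eta^2m/|\Lambda|^2).$$
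Conditioning on the required sizes of $T$ and $E$ costs a factor $O(m)$. Consequently, if $2\gamma|\Lambda|\le\eta$ and $|D|\le2\gamma m$, then $\Pr[I_D=m]\le e^{-cm}$ for large $m$, with $c>0$ independent of $\gamma$.

For small $\gamma$ there are at most $e^{cm/2}$ such sets $D$. A union bound completes the proof. □

### 7.2 Below the Critical Density

**Theorem 17.** *For fixed $0<\rho<\rho_*$ and fixed $j\ge1$, Algorithm 1 leaves at least $j$ units unreleased with probability at most $\rho^j+o(1)$.*

*Proof.* Choose $\rho<\rho'<\rho_*$ and put $\beta=\rho/\rho'<1$. For $0\le q<1$, let $q'=1-\beta(1-q)$. The parameters $(\rho,q)$ and $(\rho',q')$ give the same density of hard nodes, and the first pair gives more open nodes. Thus $f_L(\rho,q)\ge f_L(\rho',q')\ge q'$. That is, for every $L$,
$$1-f_L(\rho,q)\le\beta(1-q).\tag{1}$$

*The initial block.* Put $r=\lceil\log^2m\rceil$ and $L=5r$. Call $v$ *interior* if $v+\Lambda\subseteq V$. Since $1-\rho>p_c$, (P2) applies. With high probability, every interior $v$ is surrounded by a target-free cycle $\Gamma_v$ at distances between $4r$ and $5r$ from $v$. The failure probability is superpolynomially small, so conditioning on $|T|=n$ is harmless.

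If $2r\le\|v-w\|\le3r$, then $\Gamma_w$ has nodes both strictly inside and strictly outside $\Gamma_v$. The two cycles therefore share at least two nodes. Such pairs connect all interior nodes, so all the cycles lie in one block $B_0$ of $V\setminus T$.

Starting from $V\setminus T$, repeatedly add nodes of $E$ that are adjacent to the block containing $B_0$. Let $\Phi(E)$ be the final such block, and apply Lemma 15. Carry out this growth for $X_1,X_2,\dots,X_I$ in turn. Whenever a target is added, its start is already in the block. By Lemma 3 and Proposition 4, Algorithm 1 releases every unit whose target lies in $\Phi(X_I)$.

*The growth does not stop early.* If the local process in $v+\Lambda$ reaches an interior node $v$, then $v\in\Phi(E)$. Indeed, a node of the local block inside $\Gamma_v$ has two paths to $\Gamma_v\subseteq B_0$ that share only their first node. By induction, every local addition inside $\Gamma_v$ is also made globally, and every node of the local block inside $\Gamma_v$ belongs to $\Phi(E)$.

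A non-interior node with no hard node within distance $2L$ also belongs to $\Phi(E)$. This follows from Lemma 7, since some $\Gamma_w$ lies within that distance.

Let $N$ count the nodes that fail their respective test, so that $m-|\Phi(E)|\le N$. Fix $m^{1/4}\le h\le m$, and sample $T$ and $E$ node by node with probabilities $\rho$ and $1-h/m$. By (1),
$$\mathbb E N\le\beta h+O(L\sqrt m)\cdot O(L^2h/m)=(\beta+o(1))h.$$
Grouping nodes by their coordinates modulo $4L+1$ splits $N$ into $\chi=(4L+1)^2$ sums of independent indicators. Hölder's inequality gives
$$\mathbb E\,e^{\lambda N/\chi}\le\exp\big((e^\lambda-1)\,\mathbb E N/\chi\big).$$
Taking a small fixed $\lambda>0$, we get $\Pr[N\ge h]\le e^{-\Omega(h/\chi)}$. This bound survives conditioning on the sizes of $T$ and $E$, and a union bound over $h$. Hence $m-I<m^{1/4}$ with high probability.

*The last nodes.* With high probability, the last $\lceil m^{1/4}\rceil$ nodes of the ordering are at distance at least 5 from each other and from the boundary. Put $Z=V\setminus X_I$. The hard nodes are $T\cap Z$. All clean cells are then linked, and they cover every other node. Lemma 7 gives $\Phi(X_I)=V\setminus(T\cap Z)$.

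Since $|\Phi(X_I)|=I$, it follows that $Z\subseteq T$. If at least $j$ units remain unreleased, the last $j$ nodes of the ordering are therefore all targets. This has probability at most $\rho^j$. □

## 8. Conclusion

On random obstacle-free grid instances, better path selection and the removal of the initial blank condition extend MAPP's conditions to almost all units at every density below $\rho_*$, and at no density above it. A greedy procedure attains this limit. The limit lies strictly below $1-p_c$, so it is reached before the targets disconnect the map.

Several questions remain. We have not determined the value of $\rho_*$ or the behaviour at that density, although any finite window satisfying the inequality in Definition 6 gives an upper bound. Theorem 17 concerns the path conditions, and makes no claim about MAPP's execution without initial blanks. Our lower bound does not cover maps with obstacles, planners that treat gaps between targets as tunnels, or alternate paths through a unit's own target. The last two changes allow targets that do not touch the block to be released, which makes them natural candidates for passing $\rho_*$.
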